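\documentclass[aps,pre,eqsecnum]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tail-Constraining Linear-Quadratic Control with Noisy Sensors:\\
Quenched Large Deviations and the Price of Tail Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study long-horizon Linear-Quadratic-Gaussian control in discrete time with noisy measurements, under the usual stabilizability and detectability conditions and with the Kalman filter in its steady state. Optimization is over all causal controls, which may be nonlinear and may depend on the horizon. We find the least mean cost compatible with an exponentially small probability of exceeding a given cost level, for every positive exponent below the best feasible one. It is the value of a convex program in which the past enters through a quenched generating function and the future through an annealed one. We also characterize the risk-sensitive costs that one control can attain jointly, for risk parameters below breakdown. If an explicit signal-to-noise ratio is at least one, a single control has the optimal mean and the optimal tail exponent at every level. The constant one cannot be lowered. For every smaller positive ratio there is a system in which optimality at two levels is incompatible, tail protection raises the mean, and gains that stay constant over the horizon are suboptimal.
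\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

A regulator that is good on average may be very expensive on rare occasions. Control theory usually guards against this by exponentiating the cost, and statistical physics describes the same rare events by large deviation functions. Chertkov, Kolokolov and Lebedev \cite{CKL} used the second viewpoint to remove the risk parameter that the first leaves to the designer. They proposed two formulations stated directly in terms of the cost distribution, and analyzed them for a fully observed system with constant linear feedback. They expected measurement noise to be a straightforward addition.

We solve both problems with measurement noise and without an ansatz for the control. The noise brings in a new effect: the controller no longer sees the cost it is accumulating. Some large deviations show up in the measurements and can be answered as they develop. Others leave the measurements typical, and protection against them must be paid for on typical runs.

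Consider the discrete-time system and cost
\begin{equation}
x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\eta_t\in\mathbb{R}^p,\qquad
J=\frac12\sum_{t=0}^{T-1}\left(x_t^*Qx_t+u_t^*Ru_t\right).
\label{model}
\end{equation}
The asterisk denotes the adjoint. The noises $\xi$ and $\eta$ are independent, white, centered and Gaussian, with covariances $V$ and $N$. The following assumptions hold throughout.
\begin{itemize}
\item $R,N>0$ and $Q,V\ge0$. The pairs $(A,B)$ and $(A,V^{1/2})$ are stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable.
\item $x_0$ is centered Gaussian and independent of the noises. Its covariance is the steady-state prediction error covariance $P$ of the Kalman filter.
\item $Q^{1/2}x_t$ cannot be recovered exactly even from the infinite measurement record. This is the condition $\sigma>0$ of Section~\ref{sec:Filter}.
\end{itemize}
A \emph{control} specifies, for each horizon $T$, the input $u_t$ as a measurable function of $y_0,\dots,y_t$ and of an independent random seed.

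The Risk-Sensitive (RS) problem is to minimize $\E e^{\theta J}$ for a given $\theta>0$. The Tail-Optimum (TO) problem is to minimize $\Prob(J\ge jT)$ for a given level $j>0$. The Chance-Constrained (CC) problem is to find
\begin{equation}
\cV_T(j,c)=\inf\left\{\E J/T:\ \Prob(J\ge jT)\le e^{-cT}\right\}.
\label{CC}
\end{equation}
Unlike \cite{CKL}, we use discrete time, tail probabilities instead of densities, and the opposite sign of $\theta$.

The RS problem was solved by Jacobson \cite{Jac}, and with measurement noise by Whittle \cite{Whi} and by Bensoussan and van Schuppen \cite{BvS}. Its relations to $H_\infty$ entropy \cite{GD} and to relative entropy games \cite{PJD} are classical. Legendre duality between RS control and tail optimization at one level is known from portfolio theory \cite{Pha,HNS}, including models with partial information \cite{Nag}. We claim no novelty for that principle. Mixed $H_2/H_\infty$ control studies the trade-off between the mean and the far tail among linear controllers \cite{BH,MKHH,PWTZ}, and Ref.~\cite{TKRP} treats a variance-type constraint under partial observation. Online control competes with many linear controllers at once, but it relies on costs that the controller can evaluate \cite{ABHKS,SSH}. To our knowledge, none of this work determines the limit of (\ref{CC}) or decides whether different risk requirements can be met together.

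Under the assumptions above, our results are the following.

$\bullet$ {\it Solution of the CC problem} (Theorem~\ref{th:CC}). Let $\cS(j)$ be the best tail exponent at level $j$. For $0<c<\cS(j)$, the value $\cV_T(j,c)$ converges to that of a convex program over gain schedules. A nearly optimal control follows a schedule while the measurements look typical, and switches to an RS control when they do not. Corollary~\ref{cor:free} says exactly when the constraint costs nothing in the mean.

$\bullet$ {\it The jointly attainable risks} (Theorem~\ref{th:region}). Bounds on the RS growth rates, for any set of risk parameters below breakdown, can be met by one control if and only if they satisfy an explicit family of linear inequalities. The same inequalities decide whether one control can be tail-optimal at the corresponding levels.

$\bullet$ {\it A threshold for eliminating the risk parameter} (Theorem~\ref{th:snr}). If the signal-to-noise ratio $\varrho$ of Eq.~(\ref{snr}) is at least one, a single control is optimal in the mean and at all tail levels. For every value $0<\varrho<1$ this fails for some two-state system (Proposition~\ref{pr:load}).

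Section~\ref{sec:Filter} splits the cost into observable and hidden parts. Section~\ref{sec:Z} studies the generating function, proves a lower bound for arbitrary controls, and constructs the controls that match it. Section~\ref{sec:Opt} contains the theorems and the scalar case. Section~\ref{sec:Load} treats a solvable example, and Section~\ref{sec:Con} lists open questions.

\section{Filtering and LQG-optimal control}
\label{sec:Filter}

This Section rearranges standard facts on Kalman filtering \cite{AM} and block Toeplitz matrices \cite{BS}, and fixes notation.

A \emph{symbol} is a matrix function $X(\omega)=\sum_\ell X_\ell e^{-i\ell\omega}$ with real coefficients. It acts on sequences by $(Xa)_t=\sum_\ell X_\ell a_{t-\ell}$, and it is \emph{causal} if $X_\ell=0$ for $\ell<0$. A \emph{polynomial} has finitely many nonzero coefficients. We write $\oint$ for $\int_{-\pi}^{\pi}d\omega/2\pi$, and $\|X\|_2^2=\oint\tr X^*X$. Sequences carry the $\ell^2$ norm.

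Put $\Omega=CPC^*+N$ and $L=APC^*\Omega^{-1/2}$. The Kalman predictor and its innovations are
\[
\hat x_{t+1}=A\hat x_t+Bu_t+Le_t,\qquad \hat x_0=0,\qquad e_t=\Omega^{-1/2}(y_t-C\hat x_t).
\]
The $e_t$ are independent standard normal vectors that do not depend on the control. The matrix $A_f=A-L\Omega^{-1/2}C$ is stable, and
\[
x_t-\hat x_t=\sum_{\ell\ge0}P(A_f^*)^\ell C^*\Omega^{-1/2}e_{t+\ell}+d_t .
\]
The smoothing error $d_t$ is stationary, Gaussian, independent of all innovations, and unaffected by the control. Let $\Sigma(\omega)$ be the spectral density of $(Q^{1/2}d_t,0)$, where the zero has the dimension of $u$. It is rational in $e^{i\omega}$ and continuous. We put $\sigma^2=\max_\omega\|\Sigma(\omega)\|>0$.

Choose $K_b$ with $A-BK_b$ stable, and set $v_t=u_t+K_b\hat x_t$. Controls are then exactly the rules that give $v_t$ as a function of $e_0,\dots,e_t$ and the seed. Define
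\[
\Gamma=\binom{Q^{1/2}}{-R^{1/2}K_b}(e^{i\omega}I-A+BK_b)^{-1},\qquad
G=\Gamma B+\binom{0}{R^{1/2}},\qquad
H=\Gamma L+\binom{Q^{1/2}}{0}P(I-e^{i\omega}A_f^*)^{-1}C^*\Omega^{-1/2}.
\]
Take integers $T'$ with $T'-T\to\infty$ and $T'/T\to1$, and let $e=(e_0,\dots,e_{T'-1})$, extended by zero. Then
\begin{equation}
J=\frac12\sum_{t=0}^{T-1}|m_t+h_t|^2,\qquad m=He+Gv .
\label{split}
\end{equation}
The \emph{hidden} vector $h$ collects the smoothing error and the exponentially small contribution of the innovations from $T'$ on. It is centered Gaussian and independent of $(e,v)$. Its covariance $\Sigma_T$ differs from the Toeplitz section ${\sf T}_T(\Sigma)$ by $o(1)$ in operator norm. Szeg\H{o}'s theorem therefore gives $T^{-1}\tr f(\Sigma_T)\to\oint\tr f(\Sigma)$ for $f$ continuous near $[0,\sigma^2]$.

Detectability of $(A,Q^{1/2})$ and $R>0$ bound the state and input energy of the noiseless system by its cost. Thus $\|v\|\le{\rm const}\,\|Gv\|$ on $[0,T)$, uniformly in $T$, and $G^*G>0$ at all frequencies. With $v$ restricted to $[0,T)$ and ${\cal N}=\|e\|^2+\|h\|^2$, we get
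\begin{equation}
\|v\|^2\le C_1(J+{\cal N}),\qquad J\le C_1(\|v\|^2+{\cal N}).
\label{coercive}
\end{equation}

Let $\cH$ be the space of causal $L^2$ symbols from innovations to inputs. A linear filter $v=Ke$ gives $m=M_Ke$, where $M_K=H+GK$. For a weight $W(\omega)\ge0$ and a spectral density $\Phi(\omega)$ define
\[
\cQ(K,W,\Phi)=\frac12\oint\tr\left(M_K^*WM_K\Phi\right),\qquad \cQ(K,W)=\cQ(K,W,I).
\]
Let $K_0$ be the unique minimizer of $\cQ(K,I)$ over $\cH$. This is the usual Linear-Quadratic-Gaussian (LQG) control. Its mean cost per step $j_0$, and the signal-to-noise ratio of the system, are
\begin{equation}
j_0=\frac12\oint\tr\Sigma+\cQ(K_0,I),\qquad
\varrho=\frac{2\cQ(K_0,I)}{p\,\sigma^2}.
\label{snr}
\end{equation}
So $\varrho$ compares the observable part of the LQG cost, per sensor, with the spectral peak of the hidden part.

\section{Generating Function}
\label{sec:Z}

\subsection{Quenched and annealed averages}

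For $0\le\theta<\sigma^{-2}$ put
\[
W_\theta=\theta(I-\theta\Sigma)^{-1},\qquad \Lambda_h(\theta)=-\frac12\oint\log\det(I-\theta\Sigma).
\]
For large $T$, Gaussian integration over $h$ gives
\begin{equation}
\log\E[e^{\theta J}|e,v]=T\Lambda_h(\theta)+o(T)+\frac\theta2\,m^*(I-\theta\Sigma_T)^{-1}m,
\label{cond}
\end{equation}
where $m$ is restricted to $[0,T)$ and the $o(T)$ term is deterministic. Different values of $\theta$ thus measure $m$ in norms that need not be proportional. This is the origin of the conflicts studied below.

We have $\Lambda_h'(0)=\frac12\oint\tr\Sigma$ and $\Lambda_h''\ge\frac12\oint\tr\Sigma^2>0$. Also $\Lambda_h'(\theta)\to\infty$ as $\theta\uparrow\sigma^{-2}$, because the top eigenvalue of $\Sigma(\omega)$ is Lipschitz in $\omega$.

For a linear filter, the last term of (\ref{cond}) has \emph{quenched} rate (the rate of its mean) equal to $\cQ(K,W_\theta)$. The corresponding \emph{annealed} quantity is the entropy integral of \cite{GD},
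\[
\cA(K,W)=-\frac12\oint\log\det\left(I-M_K^*WM_K\right)\ \ge\ \cQ(K,W),\qquad \cE(W)=\inf_K\cA(K,W).
\]
The infimum is over causal polynomials, and we set $\cA=\infty$ unless $\|M_K^*WM_K\|_\infty<1$. The function $\cE$ is monotone in $W$. The set of $\theta<\sigma^{-2}$ with $\cE(W_\theta)<\infty$ is an interval $[0,\theta_c)$, and $\theta_c>0$ is the breakdown point. Define
\begin{equation}
\Lambda(\theta)=\Lambda_h(\theta)+\cE(W_\theta),\qquad
\cS(j)=\sup_{0\le\theta<\theta_c}\{\theta j-\Lambda(\theta)\}.
\label{S}
\end{equation}

By a \emph{spectrum} we mean a $p\times p$ polynomial symbol $\Phi$ that is positive definite at all frequencies. Put
\[
D(\Phi)=\frac12\oint\left(\tr\Phi-p-\log\det\Phi\right)\ge0,\qquad
\ell_\Phi(W)=\min_{K\in\cH}\cQ(K,W,\Phi)-D(\Phi).
\]
The function $\ell_\Phi(W)$ is concave in $\Phi$.

We use the following minimax theorem \cite{AE}. Let $f(a,b)$ be real, convex and continuous in $a$ on a closed convex subset of a Hilbert space, and concave in $b$ on a convex set. If some $f(\cdot,b)$ has bounded sublevel sets, then $\min_a\sup_bf=\sup_b\inf_af$.

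\begin{lemma}
\label{lem:dual}
(i) Let $W$ be continuous and positive definite. Then $\cE(sW)\le\sup_\Phi\ell_\Phi(W)\le\cE(W)$ for $0<s<1$. The second inequality is an equality if $\cE(W)<\infty$.

(ii) The function $\theta\mapsto\ell_\Phi(W_\theta)$ is continuous, nondecreasing and convex on $[0,\sigma^{-2})$. Hence, on $[0,\theta_c)$, $\cE(W_\theta)$ is convex and $\Lambda$ is strongly convex.
\end{lemma}

\begin{proof}
(i) For a matrix $S\ge0$, the supremum of $\tr S\Phi-\tr\Phi+p+\log\det\Phi$ over $\Phi>0$ is $-\log\det(I-S)$ if $S<I$, and is infinite otherwise. This gives the upper bound. It also shows that the entropy integral is convex in $K$.

Suppose that $a=\sup_\Phi\ell_\Phi(W)$ is finite. By the minimax theorem, some $K\in\cH$ satisfies $\cQ(K,W,\Phi)-D(\Phi)\le a$ for all spectra. Taking Fej\'er means extends this to measurable $\Phi$ that are bounded and boundedly invertible. Put $S=M_K^*WM_K$, take $\Phi=(I-\min\{S,1-1/k\})^{-1}$, and let $k\to\infty$. We obtain $S<I$ almost everywhere and $-\frac12\oint\log\det(I-S)\le a$. In particular, $K$ is bounded.

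The Fej\'er means $K_n$ of a bounded causal $K$ are causal polynomials that converge to $K$ almost everywhere. Since $W,H,G$ are continuous, $W^{1/2}M_{K_n}$ differs from the Fej\'er mean of $W^{1/2}M_K$ by a uniform $o(1)$. Hence $\limsup\|W^{1/2}M_{K_n}\|_\infty\le\|W^{1/2}M_K\|_\infty$. Dominated convergence now gives $\cE(sW)\le a$. If $\cA(K',W)<\infty$, apply the same approximation to $(1-\eps)K+\eps K'$, for which this norm is below one. It gives $\cE(W)\le(1-\eps)a+\eps\cA(K',W)$, and we let $\eps\to0$.

(ii) Use the inner product $(X,Y)=\oint\tr(X^*Y\Phi)$. For positive definite $W$,
\begin{equation}
2\min_K\cQ(K,W,\Phi)=\max\left\{\frac{(Z,H)^2}{(Z,W^{-1}Z)}:\ Z\perp G\cH,\ (Z,Z)=1\right\}.
\label{Zdual}
\end{equation}
Indeed, $(Z,H)=(Z,M_K)$ for all $K$, so Cauchy--Schwarz gives one inequality. Equality holds for $Z$ proportional to $WM_K$ at the minimizing $K$, or for any admissible $Z$ if that $M_K$ is zero. For $W=W_\theta$ the quotient is $(Z,H)^2\theta/(1-\theta(Z,\Sigma Z))$. These functions are convex, nondecreasing and locally equicontinuous in $\theta$.
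\end{proof}

\subsection{A lower bound for arbitrary controls}

We next show that, against Gaussian changes of the noise law, a control does no better than its linear part.

A \emph{scenario} on $[0,\tau]$, where $0\le\tau\le1$, consists of consecutive intervals of lengths $\alpha_1,\dots,\alpha_k$ with sum $\tau$, and of spectra $\Phi_1,\dots,\Phi_k$. Let $I_i$ be the $i$-th interval scaled by $T$ and rounded. By the Fej\'er--Riesz theorem, $\Phi_i=\Psi_i\Psi_i^*$, where $\Psi_i$ is a causal polynomial with a stable causal inverse. Let $\nu$ be standard white noise, and let $\nu^i$ be its restriction to $I_i$, extended by zero. Define a law $\QQ$ by setting $e=\Psi_i\nu^i$ on $I_i$, and $e=\nu$ on the rest of $[0,T')$.

Suppose that a control has $\E_\QQ\|v\|^2=O(T)$. Along a subsequence of horizons, all the limits
\begin{equation}
\hat K_{i,\ell}=\lim\frac1{|I_i|}\sum_{t\in I_i}\E_\QQ\,v_t(\nu^i_{t-\ell})^*
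\label{linear}
\end{equation}
exist. They vanish for $\ell<0$ by causality, and they are square summable in $\ell$ by Bessel's inequality. We call $K_i=\hat K_i\Psi_i^{-1}\in\cH$ the \emph{linear parts} of the control. They do not change when the scenario is extended beyond $\tau$. Put
\[
\Xi(\theta)=\Lambda_h(\theta)+\sum_i\alpha_i\left[\cQ(K_i,W_\theta,\Phi_i)-D(\Phi_i)\right].
\]

Call a control \emph{tame} if $\|v\|^2\le C_0T$ surely, for some constant $C_0$. Any control can be made tame as follows. Given $j$ and $c'$, choose $C_2$ with $\Prob({\cal N}>C_2T)\le e^{-c'T}$ for large $T$. Set $v$ to zero from the first time its energy would exceed $C_1(j+C_2)T$. By (\ref{coercive}), this intervenes only if $J>jT$ or ${\cal N}>C_2T$. So it raises $\Prob(J\ge j'T)$ by at most $e^{-c'T}$, for all $j'\le j$. If $\Prob(J\ge jT)\to0$, it raises $\E J$ by at most $o(T)$, again by (\ref{coercive}).

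\begin{lemma}
\label{lem:lower}
The following bounds hold along the subsequence in (\ref{linear}).

(a) If $\tau=1$, then $\liminf T^{-1}\log\E e^{\theta J}\ge\Xi(\theta)$ for $0\le\theta<\sigma^{-2}$. If also all $\Phi_i=I$, then $\liminf\E J/T\ge\Lambda_h'(0)+\sum_i\alpha_i\cQ(K_i,I)$.

(b) If $\tau<1$ and the control is tame, then for all $j>0$
\[
\liminf\frac1T\log\Prob(J\ge jT)\ge-\sup_{0\le\theta<\theta_c}\left\{\theta j-\Xi(\theta)-(1-\tau)\cE(W_\theta)\right\}.
\]
\end{lemma}

\begin{proof}
First let $\tau=1$, and fix $\theta$ and $\eps>0$. Choose polynomials $Z_i$, not necessarily causal, that are close in $L^2$ to $W_\theta M_{K_i}\Psi_i$. Let $\zeta=Z_i\nu^i$ on $I_i$. Write $h=\Sigma_T^{1/2}g$ with $g$ standard normal under $\Prob$. Extend $\QQ$ by setting
\[
g=\Sigma_T^{1/2}\zeta+(I-\theta\Sigma_T)^{-1/2}g',
\]
where $g'$ is an independent standard normal vector. This leaves the $\QQ$-law of $(e,v)$ unchanged.

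The coefficients of $H$, $G$ and $\Sigma$ are summable, and shifting the range of the sum in (\ref{linear}) by a fixed lag changes that sum by $O(\sqrt T)$. Therefore the correlations of $m+\Sigma_T\zeta$ with $\nu^i$, averaged as in (\ref{linear}), converge to the coefficients of $M_{K_i}\Psi_i+\Sigma Z_i$. Bessel's and Jensen's inequalities, and the formula for the relative entropy of Gaussian laws, give
\begin{eqnarray}
\liminf\frac{\E_\QQ J}{T}&\ge&\Lambda_h'(\theta)+\frac12\sum_i\alpha_i\|M_{K_i}\Psi_i+\Sigma Z_i\|_2^2\ \ge\ \Xi'(\theta)-\eps,
\label{Qmean}\\
\lim\frac1T\E_\QQ\log\frac{d\QQ}{d\Prob}&=&\theta\Lambda_h'(\theta)-\Lambda_h(\theta)+\sum_i\alpha_i\left[D(\Phi_i)+\frac12\|\Sigma^{1/2}Z_i\|_2^2\right]\ \le\ \theta\Xi'(\theta)-\Xi(\theta)+\eps .
\label{QKL}
\end{eqnarray}
The final inequalities hold when the $Z_i$ are close enough to their targets. They use $(I+\Sigma W_\theta)^2=\partial_\theta W_\theta$ and $W_\theta\Sigma W_\theta=\theta\partial_\theta W_\theta-W_\theta$.

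The first claim of (a) follows from $\log\E e^{\theta J}\ge\theta\E_\QQ J-\E_\QQ\log(d\QQ/d\Prob)$. The second is (\ref{Qmean}) with $\theta=0$ and $Z_i=0$.

Now let the control be tame, still with $\tau=1$, and choose $\theta$ and $\eps$ with $\Xi'(\theta)-\eps>j$. Since $\E_\QQ J^2=O(T^2)$, the Paley--Zygmund inequality shows that $\QQ(J\ge jT)$ stays bounded away from zero. Under $\QQ$, the vector $(e,g)$ is centered Gaussian, with covariance bounded above and below uniformly in $T$. So $\log(d\QQ/d\Prob)$ has variance $O(T)$. Changing measure and using (\ref{QKL}) gives $\liminf T^{-1}\log\Prob(J\ge jT)\ge\Xi(\theta)-\theta\Xi'(\theta)-\eps$. The function $\Xi$ is strictly convex and $\Xi'\to\infty$ at $\sigma^{-2}$. Letting $\eps\to0$ and then letting $\theta$ decrease to the maximizer of $\theta j-\Xi(\theta)$, we find
\begin{equation}
\liminf T^{-1}\log\Prob(J\ge jT)\ge-\max_{0\le\theta<\sigma^{-2}}\{\theta j-\Xi(\theta)\}.
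\label{full}
\end{equation}

For (b), extend the scenario by one interval of length $1-\tau$ with an arbitrary spectrum $\Phi$. Every subsequence has a further subsequence along which the last linear part exists. Whatever it is, (\ref{full}) gives the lower bound
\[
-\max_{0\le\theta\le\theta_1}\{\theta j-\Xi(\theta)-(1-\tau)\ell_\Phi(W_\theta)\}.
\]
Here $\theta_1<\sigma^{-2}$ is any point with $\Lambda_h'(\theta_1)\ge j$, beyond which the expression in braces decreases. Optimize over $\Phi$, and exchange $\Phi$ and $\theta$ by Lemma~\ref{lem:dual}(ii) and the minimax theorem. For $0<\theta'<\theta$ we have $W_{\theta'}\le(\theta'/\theta)W_\theta$. Thus $\sup_\Phi\ell_\Phi(W_\theta)\ge\cE(W_{\theta'})$ by Lemma~\ref{lem:dual}(i). Letting $\theta'\uparrow\theta$ proves (b).
\end{proof}

\subsection{Switching between linear filters}

Our controls change filters from one time block to the next. This needs care, because one very large innovation, met by the wrong filter or at a switching time, can make $\E e^{\theta J}$ infinite.

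\begin{lemma}
\label{lem:block}
Fix a finite nonempty set $\Theta_0\subset(0,\theta_c)$, a finite library of causal polynomials, $\beta_0<1$ and $\eps>0$. There is a block length $n$ with the following property. Take $T'$ divisible by $n$, and cut $[0,T')$ into blocks of length $n$. Let any rule select a library element $K^l$ from the innovations before block $l$, and let $\E_l$ denote conditioning on those innovations.

Then there are a control, scores $f_l(W)$ and remainders $\rho_l\ge0$. The last two depend only on $K^l$ and the innovations in block $l$. The score is linear in $W$, and $0\le f_l(W)\le{\rm const}\,\|W\|_\infty$ for $W\ge0$. For large $T$ and all $\theta\in\Theta_0$,
\begin{eqnarray}
\log\E[e^{\theta J}|e]&\le&T(\Lambda_h(\theta)+\eps)+\sum_l\left(f_l(W_\theta)+\rho_l\right),
\label{b1}\\
\E J&\le&T(\Lambda_h'(0)+\eps)+n\sum_l\E\,\cQ(K^l,I).
\label{b2}
\end{eqnarray}
For any continuous $W\ge0$ chosen before block $l$, we have $\E_lf_l(W)\le n\cQ(K^l,W)$, and
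\begin{equation}
\E_l\,e^{f_l(W)+\rho_l}\le e^{n(\cA(K^l,W)+\eps)}\qquad\mbox{if } M_{K^l}^*WM_{K^l}\le\beta_0I .
\label{b3}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\theta=\max\Theta_0$. Choose a causal polynomial $K_g$, the guard, with $\|W_{\bar\theta}^{1/2}M_{K_g}\|_\infty<1$. Choose $\beta\in(\beta_0,1)$ and $b>1$ such that, for every library element $K$,
\begin{equation}
\|W_{\bar\theta}^{1/2}M_{K_g}\|_\infty+(b-1)^{-1}\|W_{\bar\theta}^{1/2}M_K\|_\infty\le\sqrt\beta .
\label{guard}
\end{equation}

\emph{The control.} At position $i=0,\dots,n-1$ of block $l\ge1$, put $\chi^l=\sin\phi_i$ and $\chi^0=\cos\phi_i$, where $\phi_i=\frac\pi2\min\{1,i/\sqrt n,(n-1-i)/\sqrt n\}$. Set $\chi^l=0$ outside block $l$, and $\chi^0=1$ outside $[0,T')$. At each time, $(\chi^l)_{l\ge0}$ is a unit vector, and it moves by at most $\pi/(2\sqrt n)$ per step. Let $a^l=\chi^le$.

Fix a threshold $U$. Block $l$ has a \emph{burst} at the first position $i$ with $|a^l_i|>Ub^i$. If there is none, the block is \emph{calm}. Write $a^l=a^{l-}+a^{l+}$, where $a^{l+}$ is the part from the burst on. In a calm block $a^{l+}=0$. In any other block, summing the geometric thresholds gives $\|a^{l-}\|\le\|a^{l+}\|/(b-1)$. Define
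\[
v=K_g\Bigl(\chi^0a^0+\sum_{l\ge1}\chi^la^{l+}\Bigr)+\sum_{l\ge1}K^l\left(\chi^la^{l-}\right).
\]
This control is causal. The arguments of the filters add up to $e$, so $m$ is given by the same formula with each $K$ replaced by $M_K$.

\emph{Localization.} We adapt the IMS localization argument \cite{CFKS}. The map $(c^l)\mapsto\sum_l\chi^lc^l$ is a contraction for the norm $(\sum_l\|c^l\|^2)^{1/2}$. For a continuous symbol $X$,
\[
\Bigl\|\sum_l(X\chi^l-\chi^lX)c^l\Bigr\|\le o_n(1)\Bigl(\sum_l\|c^l\|^2\Bigr)^{1/2},
\]
where $o_n(1)\to0$ as $n\to\infty$, uniformly in $T$. For a shift this follows from the slow motion of the windows. The general case follows by uniform approximation with polynomials.

Apply this to the finitely many symbols $W^{1/2}M_K$, where $K$ is the guard or a library element, and $W$ is $\bar\theta I$ or $W_\theta$ with $\theta\in\Theta_0$. All these weights are at most $W_{\bar\theta}$. We obtain, on the whole time axis,
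\[
\|W^{1/2}m\|^2\le\beta\|a^0\|^2+\sum_{l\ge1}\bigl\|W^{1/2}(M_{K_g}a^{l+}+M_{K^l}a^{l-})\bigr\|^2+o_n(1)\|e\|^2 .
\]
By (\ref{guard}), the term of a block with a burst is at most $\beta\|a^l\|^2$. Let $e^l$ be the innovations in block $l$, fix $0<\delta<1-\beta$, and put
\[
f_l(W)=\frac12(M_{K^l}a^l)^*W(M_{K^l}a^l)\,{\bf1}_{\rm calm},\qquad
\rho_l=\frac\beta2\|\chi^0e^l\|^2+\frac\beta2\|a^l\|^2{\bf1}_{\rm burst}+\frac\delta2\|e^l\|^2 .
\]
The scores are bounded because $a^l$ is bounded in calm blocks. The bound on $\E_lf_l$ follows from $0\le\chi^l\le1$.

If $\Sigma_T$ is replaced by ${\sf T}_T(\Sigma)$, the last term of (\ref{cond}) is the supremum of $\zeta^*m-\frac12\zeta^*W_\theta^{-1}\zeta$ over $\zeta$ supported in $[0,T)$. This is at most $\frac12\|W_\theta^{1/2}m\|^2$. The replacement costs $o(1)\|e\|^2$ as $T\to\infty$, since $\|m\|\le{\rm const}\,\|e\|$. For large $n$ and $T$ the $\delta$ term absorbs both errors, which proves (\ref{b1}).

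\emph{Exponential moments.} In a calm block, $f_l(W)+\rho_l=\frac12(e^l)^*Ye^l$, where
\[
Y=\chi^l{\sf T}_n(S)\chi^l+\beta(\chi^0)^2+\delta I,\qquad S=M_{K^l}^*WM_{K^l}.
\]
If $S\le\beta_0I$, both $Y$ and ${\sf T}_n(S+\delta I)$ have eigenvalues in $[0,\beta+\delta]$, and their difference has rank $O(\sqrt n)$. Use eigenvalue interlacing and the standard inequality $\log\det{\sf T}_n(X)\ge n\oint\log\det X$ for positive definite symbols. They give, uniformly in $W$,
\[
-\frac12\log\det(I-Y)\le n\left(\cA(K^l,W)+O(\delta)\right)+O(\sqrt n).
\]
In a block with a burst, $f_l+\rho_l=\frac12(\beta+\delta)\|e^l\|^2$. Its exponential is integrable, so the contribution of this event vanishes as $U\to\infty$. Choosing $\delta$ small, then $n$ large, then $U$ large gives (\ref{b3}), with as small a tolerance as we wish.

Finally, (\ref{b3}) with $W=0$ and Jensen's inequality make $\E\rho_l/n$ arbitrarily small. The localization bound for $W=\bar\theta I$, together with $\E J\le\frac12\tr\Sigma_T+\frac12\E\|m\|^2$, then gives (\ref{b2}).
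\end{proof}

\section{Optimal Asymptotic Controls}
\label{sec:Opt}

\subsection{Chance-constrained control}

A \emph{schedule} is a piecewise constant map $s\mapsto K(s)\in\cH$ on $[0,1]$. For a level $j$, define
\begin{eqnarray}
\cF_\tau(\theta)&=&\theta j-\Lambda_h(\theta)-\int_0^\tau\cQ(K(s),W_\theta)\,ds-(1-\tau)\,\cE(W_\theta),
\label{F}\\
\cV(j,c)&=&\inf_{K(\cdot)}\left\{\Lambda_h'(0)+\int_0^1\cQ(K(s),I)\,ds:\ \sup_{0\le\theta<\theta_c}\cF_\tau(\theta)\ge c\ \mbox{ for all }\tau\in[0,1]\right\}.
\label{program}
\end{eqnarray}
The constraint indexed by $\tau$ guards against a fluctuation that stays hidden until time $\tau T$ and may be visible afterwards. Accordingly, the past is quenched in (\ref{F}) and the future is annealed.

\begin{theorem}
\label{th:CC}
Let $j>0$. If $c>\cS(j)$, no control meets the constraint in (\ref{CC}) for large $T$. If $0<c<\cS(j)$, the program (\ref{program}) is convex, its value is finite, and
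\[
\lim_{T\to\infty}\cV_T(j,c)=\cV(j,c).
\]
\end{theorem}

\begin{proof}
The first claim follows by taming the control and applying Lemma~\ref{lem:lower}(b) with $\tau=0$. Now let $0<c<\cS(j)$. The subtracted terms in (\ref{F}) are nonnegative and nondecreasing in $\theta$. In particular, lowering $\theta$ by $\delta$ lowers $\cF_\tau$ by at most $j\delta$.

\emph{Convexity and continuity.} Put $\gamma=1/\theta$. The function $\gamma\cF_\tau(1/\gamma)$ is jointly concave in $\gamma$ and the schedule. For the terms with $\Lambda_h$ and $\cE$, this holds because the perspective of a convex function is convex. For the term with $\cQ$, write
\[
\gamma W_{1/\gamma}=I+\Sigma^{1/2}(\gamma I-\Sigma)^{-1}\Sigma^{1/2}
\]
and use the joint convexity of $a^*Y^{-1}a$ in $a$ and $Y>0$. So the feasible set is convex, and the objective is convex as well.

Fix $c^\circ\in(c,\cS(j))$. There are $\theta^\circ$ and $K^\circ$ with $\theta^\circ j-\Lambda_h(\theta^\circ)-\cA(K^\circ,W_{\theta^\circ})\ge c^\circ$. The constant schedule $K^\circ$ then has $\cF_\tau(\theta^\circ)\ge c^\circ$ for all $\tau$, so $\cV$ is finite. Suppose another schedule has $\cF_\tau(\theta_\tau)\ge c-\eps\ge c/2$. Then both $1/\theta_\tau$ and $1/\theta^\circ$ lie in $[\sigma^2,2j/c]$. Mix the two schedules, and the two values of $\gamma$, with weight $\alpha$ on $K^\circ$. By concavity, the mixture has
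\[
\sup_\theta\cF_\tau\ge c-\eps+\alpha\,\frac{\sigma^2c}{2j}\,(c^\circ-c),
\]
and its objective is larger by at most $O(\alpha)$. Hence $\cV(j,c+\eps)\le\cV(j,c-\eps)+O(\eps)$, and $\cV$ is continuous in $c$.

\emph{Lower bound.} Take feasible controls whose mean cost per step tends to $\liminf\cV_T$ along a subsequence, and tame them with $c'>c$. Extract their linear parts for the scenario with $k$ equal intervals and all $\Phi_i=I$. These form a schedule. By Lemma~\ref{lem:lower}(a), its objective is at most $\liminf\cV_T$. By Lemma~\ref{lem:lower}(b), applied to the first $i$ intervals, $\sup_\theta\cF_{i/k}\ge c$ for $0\le i<k$.

Replace the last piece of the schedule by $K_0$, which does not raise the objective. Restricting to $\theta\le\bar\theta<\theta_c$ lowers these suprema by at most $j(\theta_c-\bar\theta)$. For such $\theta$, we have $\cF_\tau\ge\cF_{i/k}-\cE(W_{\bar\theta})/k$ on the interval ending at $i/k<1$. On the last interval, $\cF_\tau\ge\cF_{1-1/k}-\cQ(K_0,W_{\bar\theta})/k$. Taking $\bar\theta$ near $\theta_c$ and then $k$ large makes the schedule feasible for $c-\eps$. Continuity gives $\liminf\cV_T\ge\cV$.

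\emph{Upper bound.} Take a schedule that is feasible for some $c_1>c$. After a small decrease of $c_1$ and a small change of the objective, we may assume two things. Each $\tau$ has a $\theta_\tau$ in a fixed finite set $\Theta_0\subset(0,\theta_c)$ with $\cF_\tau(\theta_\tau)\ge c_1$. The values of the schedule are polynomials.

Form a library from these values and from filters $K_\theta$, $\theta\in\Theta_0$, with $\cA(K_\theta,W_\theta)\le\cE(W_\theta)+\eps$. Apply Lemma~\ref{lem:block}, with $\beta_0$ large enough to cover the pairs $(K_\theta,W_\theta)$. Use $K^l=K(ln/T')$ until an \emph{alarm} occurs. This happens at the end of the first block $k$ for which
\[
\sum_{l\le k}\left[f_l(W_\theta)-n\cQ(K^l,W_\theta)\right]>\eps T\quad\mbox{for some }\theta\in\Theta_0 .
\]
In all later blocks use $K_{\theta_\tau}$, where $\tau=kn/T'$. If there is no alarm, let $k$ be the last block.

The summands are bounded and have nonpositive conditional means. So the probability of an alarm tends to zero, by the Azuma--Hoeffding inequality. By (\ref{b2}), $\limsup\E J/T$ exceeds the objective of the schedule by at most $\eps$.

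For the tail, fix a value of $k$, and let $\theta=\theta_\tau$. On the event that $k$ takes this value, boundedness of the scores gives, for large $T$,
\[
\sum_{l\le k}f_l(W_\theta)\le T\int_0^\tau\cQ(K(s),W_\theta)\,ds+2\eps T .
\]
Insert this in (\ref{b1}). Integrate out the blocks after $k$ using (\ref{b3}) with $W=W_\theta$. Then drop the indicator of the event, and integrate out the other blocks using (\ref{b3}) with $W=0$. By Markov's inequality, this value of $k$ contributes at most $\exp\{-T(\cF_\tau(\theta_\tau)-O(\eps))\}$ to $\Prob(J\ge jT)$. There are $O(T)$ values of $k$. For small $\eps$, their total is below $e^{-cT}$ for large $T$. Continuity in $c$ completes the proof.
\end{proof}

Theorem~\ref{th:CC} shows that $\cS(j)$ is the TO exponent. We call a control \emph{tail-optimal at $j$} if $\limsup T^{-1}\log\Prob(J\ge jT)\le-\cS(j)$.

For a constant schedule $K$, the function $\cF_\tau(\theta)$ is affine in $\tau$ and concave in $\theta$. By the minimax theorem, this schedule is feasible exactly when
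\begin{equation}
c\le\cS_K(j):=\sup_{0\le\theta<\theta_c}\Bigl\{\theta j-\Lambda_h(\theta)-\max\bigl(\cE(W_\theta),\cQ(K,W_\theta)\bigr)\Bigr\}.
\label{constant}
\end{equation}

\begin{corollary}
\label{cor:free}
Let $0<c<\cS(j)$. Then $\cV(j,c)=j_0$ if and only if $c\le\cS_{K_0}(j)$.
\end{corollary}

\begin{proof}
Sufficiency follows from (\ref{constant}). For necessity, note that $\cQ(K,I)-\cQ(K_0,I)=\frac12\|G(K-K_0)\|_2^2$. So feasible schedules with objective tending to $j_0$ converge to $K_0$ in $L^2([0,1];\cH)$. The suprema in (\ref{program}) can be restricted to $\theta\le\theta_1$, where $\Lambda_h'(\theta_1)\ge j$. There the functions $\cF_\tau$ converge uniformly. Hence the constant schedule $K_0$ is feasible.
\end{proof}

\subsection{Several risks at once}

For a finitely supported probability distribution $\pi$ of $\theta$, write $\langle\cdots\rangle_\pi$ for the average and put $W_\pi=\langle W_\theta\rangle_\pi$.

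\begin{theorem}
\label{th:region}
Let $\Theta\subset(0,\theta_c)$ be nonempty.

(a) Let $\lambda:\Theta\to\mathbb{R}$. Some control has $\limsup T^{-1}\log\E e^{\theta J}\le\lambda(\theta)$ for all $\theta\in\Theta$ if and only if
\begin{equation}
\cE(W_\pi)\le\langle\lambda-\Lambda_h\rangle_\pi\qquad\mbox{for every finitely supported $\pi$ on }\Theta .
\label{region}
\end{equation}

(b) For each $\theta\in\Theta$, let $j_\theta$ be a level for which the supremum in (\ref{S}) is attained at $\theta$. Some control is tail-optimal at all the levels $j_\theta$ if and only if
\begin{equation}
\cE(W_\pi)\le\langle\cE(W_\theta)\rangle_\pi\qquad\mbox{for every finitely supported $\pi$ on }\Theta .
\label{jensen}
\end{equation}
\end{theorem}

For a single $\theta$, part (a) identifies $\Lambda(\theta)$ with the optimal growth rate of the classical RS problem. Each nontrivial mixture $\pi$ adds an inequality, whose left side is the value of an RS problem with frequency weight $W_\pi$. The sufficiency proof follows the idea of Blackwell approachability \cite{Bla}.

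\begin{proof}
(a) \emph{Necessity.} Take a scenario with one interval of length one and spectrum $\Phi$. Its relative entropy is $O(T)$. The assumed exponential moment therefore gives $\E_\QQ J=O(T)$, and (\ref{coercive}) gives $\E_\QQ\|v\|^2=O(T)$. By Lemma~\ref{lem:lower}(a), one $K\in\cH$ satisfies $\cQ(K,W_\theta,\Phi)-D(\Phi)\le\lambda(\theta)-\Lambda_h(\theta)$ for all $\theta\in\Theta$. Average over $\pi$, take the supremum over $\Phi$, and use Lemma~\ref{lem:dual}(i). The equality case of that lemma applies because $W_\pi\le W_\theta$ for the largest $\theta$ in the support of $\pi$.

\emph{Sufficiency.} First take a finite $\Theta_0\subset\Theta$ and $\eps>0$, and put $\mu=\lambda-\Lambda_h$. For each $\pi$ on $\Theta_0$, some polynomial $K$ has $\cA(K,W_\pi)<\langle\mu\rangle_\pi+\eps$. The same $K$ works on a closed neighborhood of $\pi$. By compactness, a finite library and one $\beta_0<1$ provide such a filter $K[\pi]$ for every $\pi$, with $M_{K[\pi]}^*W_\pi M_{K[\pi]}\le\beta_0I$.

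Apply Lemma~\ref{lem:block} with $K^l=K[\pi_l]$, where
\[
\pi_l(\theta)\propto\exp\Bigl(T^{-1/2}\sum_{i<l}r_i(\theta)\Bigr),\qquad r_l(\theta)=f_l(W_\theta)-n\mu(\theta).
\]
There are $O(T)$ blocks and the $r_l$ are bounded. The exponential weights inequality \cite[Theorem 2.2]{CBL} then states that, on every path and for every $\theta\in\Theta_0$,
\[
\sum_lr_l(\theta)\le\sum_l\langle r_l\rangle_{\pi_l}+O(\sqrt T).
\]
Scores are linear in the weight, so (\ref{b3}) gives $\E_l\exp(\langle r_l\rangle_{\pi_l}+\rho_l)\le e^{2\eps n}$. With (\ref{b1}), this yields $\limsup T^{-1}\log\E e^{\theta J}\le\lambda(\theta)+3\eps$ on $\Theta_0$.

Now choose a countable dense subset of the graph of $\lambda$, including the point over $\max\Theta$ if that maximum exists. Let $\Theta_0$ grow through its abscissas and let $\eps\to0$, both slowly enough with $T$. The resulting control meets the bounds on this subset. Its upper growth rate is convex in $\theta$ and finite on $(0,\sup\Theta)$, hence continuous there. So it meets all the bounds.

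(b) If (\ref{jensen}) holds, apply (a) with $\lambda=\Lambda$ and use Markov's inequality.

Conversely, suppose that $\pi$ violates (\ref{jensen}) while some control is tail-optimal at all the levels $j_\theta$. We may tame the control without losing optimality at the finitely many levels in the support of $\pi$. Lemma~\ref{lem:dual} gives a spectrum $\Phi$ and $\delta>0$ with $\ell_\Phi(W_\pi)\ge\langle\cE(W_\theta)\rangle_\pi+2\delta$. Hence every $K\in\cH$ has some $\theta_*$ in the support of $\pi$ with
\[
\cQ(K,W_{\theta_*},\Phi)-D(\Phi)\ge\cE(W_{\theta_*})+2\delta .
\]
Put $j=j_{\theta_*}$ and $\psi(\theta)=\theta j-\Lambda_h(\theta)-\cQ(K,W_\theta,\Phi)+D(\Phi)$. Since $W_\theta\ge(1-O(|\theta-\theta_*|))W_{\theta_*}$, there is $\kappa>0$, independent of $K$, such that $\psi\le\cS(j)-\delta$ for $|\theta-\theta_*|\le\kappa$. Outside this neighborhood, $\psi\le j/\sigma^2+D(\Phi)$, and strong convexity of $\Lambda$ keeps $\theta j-\Lambda(\theta)$ below $\cS(j)$ by a fixed amount. Thus, for a small $\alpha>0$ independent of $K$,
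\[
\sup_{0\le\theta<\theta_c}\left\{\alpha\psi(\theta)+(1-\alpha)(\theta j-\Lambda(\theta))\right\}<\cS(j).
\]
Take for $K$ the linear part of the control in the scenario with spectrum $\Phi$ on $[0,\alpha]$. Then Lemma~\ref{lem:lower}(b) contradicts tail-optimality at $j$.
\end{proof}

\subsection{When the risk parameter can be dropped}

\begin{theorem}
\label{th:snr}
Some control is tail-optimal at every level if and only if (\ref{jensen}) holds with $\Theta=(0,\theta_c)$. In that case the control can be chosen so that also $\E J/T\to j_0$ and $T^{-1}\log\E e^{\theta J}\to\Lambda(\theta)$ for all $0<\theta<\theta_c$. The condition holds whenever $\varrho\ge1$.
\end{theorem}

\begin{proof}
Every $\theta\in(0,\theta_c)$ has a level $j_\theta$, namely a subgradient of $\Lambda$. So necessity follows from Theorem~\ref{th:region}(b). For sufficiency, take the control from Theorem~\ref{th:region}(a) with $\lambda=\Lambda$. Markov's inequality gives all the tails. Jensen's inequality gives $\limsup\E J/T\le\Lambda(\theta)/\theta$, which tends to $j_0$ as $\theta\downarrow0$. Lemmas~\ref{lem:dual} and \ref{lem:lower}(a) give the matching lower bounds.

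Now assume $\varrho\ge1$ and fix $\pi$. Call a spectrum normalized if $\oint\tr\Phi=p$, and put $X(W,\Phi)=(2/p)\min_K\cQ(K,W,\Phi)$. Maximizing $\ell_{s\Phi}(W)$ over the scalar $s>0$ turns Lemma~\ref{lem:dual}(i) into
\begin{equation}
\cE(W)=\sup_{\Phi\ {\rm normalized}}\left\{-\frac p2\log\left(1-X(W,\Phi)\right)-D(\Phi)\right\}.
\label{scaled}
\end{equation}
This holds whenever $\cE(W)$ is finite, and then all $X(W,\Phi)<1$.

Put $\vartheta=\sigma^2\theta\in(0,1)$, $a_0=\langle\vartheta\rangle_\pi$ and $a_1=\langle\vartheta/(1-\vartheta)\rangle_\pi$. Since $D\ge0=D(I)$, the supremum for $W_\pi$ can be restricted to spectra with
\[
X_\pi:=X(W_\pi,\Phi)\ge X(W_\pi,I)\ge\varrho\,a_0\ge a_0 .
\]
Here we used $W_\pi\ge\langle\theta\rangle_\pi I$. Fix such a $\Phi$. Let $Z$ attain the maximum in (\ref{Zdual}) for $W_\pi$, and put $w=(Z,\Sigma Z)/\sigma^2\in[0,1]$.

The harmonic mean of the affine functions $s\mapsto1/\vartheta-s$ is concave on $[0,1]$, so it lies above its chord. Applying this at $s=\Sigma/\sigma^2$ gives
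\[
(Z,W_\pi^{-1}Z)\ge\sigma^2\left(\frac{1-w}{a_0}+\frac w{a_1}\right),\qquad\mbox{while}\qquad
(Z,W_\theta^{-1}Z)=\sigma^2\left(\frac1\vartheta-w\right).
\]
Using the same $Z$ in (\ref{Zdual}) for $W_\theta$, we get
\[
X(W_\theta,\Phi)\ge X_\pi Y,\qquad Y=\left(\frac{1-w}{a_0}+\frac w{a_1}\right)\frac{\vartheta}{1-w\vartheta}.
\]
By (\ref{scaled}), it remains to prove $\langle\log(1-X_\pi Y)\rangle_\pi\le\log(1-X_\pi)$.

We first prove this with $a_0$ in place of $X_\pi$. Put $\vartheta'=(a_0/a_1)\,\vartheta/(1-\vartheta)$. Then
\[
1-a_0Y=(1-\vartheta)\,\frac{1-w\vartheta'}{1-w\vartheta}.
\]
The difference $\vartheta-\vartheta'$ has mean zero. It is positive below $\vartheta_0=1-a_0/a_1$ and negative above. Hence
\[
\log\frac{1-w\vartheta'}{1-w\vartheta}\le\frac{w(\vartheta-\vartheta')}{1-w\vartheta}\le\frac{w(\vartheta-\vartheta')}{1-w\vartheta_0},
\]
and the last expression has mean zero. Jensen's inequality for $\log(1-\vartheta)$ now gives $\langle\log(1-a_0Y)\rangle_\pi\le\log(1-a_0)$.

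Finally, $(1-aY)/(1-a)=1-s(Y-1)$ with $s=a/(1-a)$. The function $s\mapsto\langle\log(1-s(Y-1))\rangle_\pi$ is concave, vanishes at zero, and is nonpositive at $s=a_0/(1-a_0)$. It is therefore nonpositive at $s=X_\pi/(1-X_\pi)$, which is at least as large.
\end{proof}

\subsection{Scalar case}

Both alternatives in Theorem~\ref{th:snr} occur for the simplest plant as the sensor noise varies.

\begin{proposition}
Let $A=a$ with $0<|a|<1$, $B=C=Q=V=1$ and $R=r>0$. A control that is tail-optimal at every level exists if $N\le1/2$. None exists if $N$ is sufficiently large.
\end{proposition}

\begin{proof}
Take $K_b=0$ and put $S=|e^{i\omega}-a|^{-2}$. Then $G=(G_1,\sqrt r)$ with $G_1=(e^{i\omega}-a)^{-1}$, and $\Sigma={\rm diag}(SN/(S+N),0)$. Thus $\sigma^2\le N$. Also $2j_0\ge1$, because $\E x_t^2\ge V$. Hence $\varrho\ge(1-N)/N\ge1$ when $N\le1/2$.

As $N\to\infty$, we have $\sqrt NH\to(S,0)$ and $\Sigma\to{\rm diag}(S,0)$ uniformly. Fix $\pi$ on $(0,1/\max S)$. Then $N\cE(W_\pi)$ converges to $\min_K\cQ(K,W_\pi)$, computed with the limiting symbols. The lower bound follows from $\cA\ge\cQ$, and the upper bound from polynomial trial filters $K/\sqrt N$. If two values of $\theta$ have different limiting minimizers, their equal mixture therefore violates (\ref{jensen}) for large $N$.

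Suppose instead that one $K$ is the minimizer for all $\theta$, and write $M_K=(M_1,\sqrt rK)$. Then $G^*W_\theta M_K$ has only negative lags for all $\theta$. Expanding in $\theta$ shows that the same holds for $G^*M_K$, and for $G_1^*S^kM_1$ with every $k\ge1$. As functions of $z=e^{-i\omega}$, these are analytic in $|z|>1$. Since $1/S=(1-az)(1-a/z)$, the function $G_1^*SM_1$ vanishes to infinite order at $z=1/a$. So $M_1=0$. Then $G^*M_K=rK$ is causal and has only negative lags, which forces $K=0$. But $K=0$ gives $M_1=S$, a contradiction.
\end{proof}

\section{Example of a Noisily Measured Load}
\label{sec:Load}

Consider a fluctuating load $x^{(1)}$ that is measured with error and compensated by the control. The remaining imbalance $x^{(2)}$ is penalized:
\[
x^{(1)}_{t+1}=\xi_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t+u_t,\qquad y_t=x^{(1)}_t+\eta_t,\qquad
J=\frac12\sum_{t<T}\left((x^{(2)}_t)^2+ru_t^2\right).
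\]
Let $\xi$ and $\eta$ have variances $1+\sigma^2$ and $\sigma^2(1+\sigma^2)$. The matrix $A$ is nilpotent, so the stabilizability and detectability assumptions hold. The load equals $e_t$ plus an independent white error of variance $\sigma^2$. With $K_b=0$, and omitting a zero component,
\[
M_K=\left(e^{-i\omega}(1+K),\ \sqrt rK\right),\qquad \Sigma={\rm diag}(\sigma^2,0).
\]
All our weights have the form $W={\rm diag}(w_1,w_2)$ with constant entries. For $W_\theta$ these are $w_1=\theta/(1-\theta\sigma^2)$ and $w_2=\theta$. Replacing $K$ by its zero-lag coefficient $-k$ cannot increase $\cQ(K,W)$. Minimizing at each frequency gives
\begin{equation}
\cQ(-k,W)=\frac{w_1(1-k)^2+rw_2k^2}{2},\qquad
\cE(W)=-\frac12\log\left(1-\frac{rw_1w_2}{w_1+rw_2}\right),
\label{load}
\end{equation}
with the minimum at $k=w_1/(w_1+rw_2)$. The LQG gain is $k_0=1/(1+r)$, and $\varrho=r/((1+r)\sigma^2)$.

We now assume $\sigma^2>r$. Every value $\varrho\in(0,1)$ is compatible with this, since it suffices to take $r<1/\varrho-1$. The next result therefore shows that the constant in Theorem~\ref{th:snr} is the best possible. Let $\cV_{\rm const}$ denote the value of (\ref{program}) over constant schedules.

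\begin{proposition}
\label{pr:load}
Let $\sigma^2>r$ in this system.

(i) For every $j_1>j_0$ and all sufficiently large $j_2$, no control is tail-optimal at both $j_1$ and $j_2$.

(ii) For all sufficiently large $j$, and all $c<\cS(j)$ sufficiently close to $\cS(j)$,
\[
j_0<\cV(j,c)<\cV_{\rm const}(j,c).
\]
\end{proposition}

\begin{proof}
By (\ref{load}), $\cE(W_\theta)=-\frac12\log\left(1-r\theta/(1+r-r\theta\sigma^2)\right)$. This is smooth up to and including $\theta_c=\sigma^{-2}$. So each level $j>j_0$ corresponds to a unique $\theta\in(0,\sigma^{-2})$, which tends to $\sigma^{-2}$ as $j\to\infty$.

(i) Let $\theta_1$ and $\theta_2$ correspond to the two levels. Give $\theta_2$ the weight $(1-\theta_2\sigma^2)^{1/2}$, and give $\theta_1$ the rest. As $j_2\to\infty$, the entries of $W_\pi$ satisfy $w_1\to\infty$ and $w_2\to\theta_1$. The left side of (\ref{jensen}) tends to $-\frac12\log(1-r\theta_1)$. The right side tends to $\cE(W_{\theta_1})$, which is strictly smaller. Apply Theorem~\ref{th:region}(b).

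(ii) Let $\theta_*$ correspond to $j$. For large $j$ we have $\cQ(-k_0,W_{\theta_*})>\cE(W_{\theta_*})$, because the left side diverges. The maximizer in (\ref{S}) is unique, so $\cS_{K_0}(j)<\cS(j)$. Corollary~\ref{cor:free} gives the first inequality.

Let $k_*$ be the smaller root of $\cQ(-k,W_{\theta_*})=\cE(W_{\theta_*})$. It lies in $(k_0,1)$. As $c\uparrow\cS(j)$, the value of $\theta$ that certifies a constant schedule in (\ref{constant}) must tend to $\theta_*$. Hence all limit points of feasible constant gains satisfy $k\ge k_*$, and
\[
\liminf_{c\uparrow\cS(j)}\cV_{\rm const}(j,c)\ge j_*:=\Lambda_h'(0)+\cQ(-k_*,I)>j_0 .
\]

As $j\to\infty$, the quantity $w_1(1-k_*)^2\ge2\cE(W_{\theta_*})-r\theta_*$ stays bounded away from zero, since $-\log(1-r/\sigma^2)>r/\sigma^2$. Therefore $\partial_\theta\cQ(-k_*,W_\theta)$ at $\theta_*$ diverges, while $\partial_\theta\cE(W_\theta)$ stays bounded. For large $j$, the function $\theta j-\Lambda_h(\theta)-\cQ(-k_*,W_\theta)$ thus equals $\cS(j)$ at $\theta_*$ and has a nonzero derivative there. So it exceeds $\cS(j)$ at some $\theta'$.

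Use the gain $k_*$ on $[0,1-\delta]$ and the gain $k_0$ afterwards. For $\tau\le1-\delta$ we have $\cF_\tau(\theta_*)=\cS(j)$. For $\tau>1-\delta$ we have $\cF_\tau(\theta')>\cS(j)$, provided $\delta$ is small. Hence $\cV(j,c)\le(1-\delta)j_*+\delta j_0<j_*$ for all $0<c<\cS(j)$.
\end{proof}

In this example, even on runs with typical measurements, the controller gains by being cautious at first and relaxing towards the end.

\section{Conclusions and Path Forward}
\label{sec:Con}

With noisy sensors, whether the risk parameter is a real design choice depends on the system, and Eq.~(\ref{jensen}) decides the question. If it holds on $(0,\theta_c)$, and in particular if $\varrho\ge1$, one control can infer the appropriate risk parameter from its measurements with no loss in the mean rate or in any tail exponent. If it fails, the designer must choose among tail levels. In both cases, the program (\ref{program}) gives the mean cost of a chance constraint with $0<c<\cS(j)$.

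Several questions remain open.
\begin{itemize}
\item All proofs are for discrete time and a steady-state prior. The proof for $\varrho\ge1$ rescales the whole innovation spectrum. In continuous time this costs infinite entropy, so a different sufficient condition is needed there.
\item Theorem~\ref{th:CC} treats one chance constraint, and Theorem~\ref{th:region}(b) treats several at their optimal exponents. We have not characterized the feasibility of several constraints with smaller exponents.
\item Our controls use the horizon $T$, and their block lengths may be large. Convergence rates, horizon-free versions and efficient algorithms for the infinite-dimensional program (\ref{program}) would be needed in applications.
\item For the string of \cite{CKL} with sensors on only some of its beads, it would be interesting to find the sensor densities for which (\ref{jensen}) holds.
\end{itemize}

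\begin{thebibliography}{99}

\bibitem{CKL} M. Chertkov, I. Kolokolov and V. Lebedev, Tail-constraining stochastic linear-quadratic control: large deviation and statistical physics approach, arXiv:1204.0820 (2012).

\bibitem{Jac} D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, IEEE Trans. Automat. Control {\bf 18}, 124 (1973).

\bibitem{Whi} P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, Adv. Appl. Probab. {\bf 13}, 764 (1981).

\bibitem{BvS} A. Bensoussan and J. H. van Schuppen, Optimal control of partially observable stochastic systems with an exponential-of-integral performance index, SIAM J. Control Optim. {\bf 23}, 599 (1985).

\bibitem{GD} K. Glover and J. C. Doyle, State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity, Systems Control Lett. {\bf 11}, 167 (1988).

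\bibitem{PJD} I. R. Petersen, M. R. James and P. Dupuis, Minimax optimal control of stochastic uncertain systems with relative entropy constraints, IEEE Trans. Automat. Control {\bf 45}, 398 (2000).

\bibitem{Pha} H. Pham, A large deviations approach to optimal long term investment, Finance Stoch. {\bf 7}, 169 (2003).

\bibitem{HNS} H. Hata, H. Nagai and S.-J. Sheu, Asymptotics of the probability minimizing a ``down-side'' risk, Ann. Appl. Probab. {\bf 20}, 52 (2010).

\bibitem{Nag} H. Nagai, Asymptotics of the probability of minimizing `down-side' risk under partial information, Quant. Finance {\bf 11}, 789 (2011).

\bibitem{BH} D. S. Bernstein and W. M. Haddad, LQG control with an $H_\infty$ performance bound: a Riccati equation approach, IEEE Trans. Automat. Control {\bf 34}, 293 (1989).

\bibitem{MKHH} V. Malik, T. Kargin, J. Hajar and B. Hassibi, Optimal infinite-horizon mixed $H_2/H_\infty$ control, arXiv:2409.20020 (2024).

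\bibitem{PWTZ} C.-F. Pai, Y. Watanabe, Y. Tang and Y. Zheng, Policy optimization of mixed $H_2/H_\infty$ control: benign nonconvexity and global optimality, arXiv:2603.04843 (2026).

\bibitem{TKRP} A. Tsiamis, D. S. Kalogerias, A. Ribeiro and G. J. Pappas, Linear quadratic control with risk constraints, arXiv:2112.07564 (2021).

\bibitem{ABHKS} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh, Online control with adversarial disturbances, Proc. ICML (2019).

\bibitem{SSH} M. Simchowitz, K. Singh and E. Hazan, Improper learning for non-stochastic control, Proc. COLT (2020).

\bibitem{AM} B. D. O. Anderson and J. B. Moore, {\it Optimal Filtering} (Prentice-Hall, 1979).

\bibitem{BS} A. B\"ottcher and B. Silbermann, {\it Introduction to Large Truncated Toeplitz Matrices} (Springer, 1999).

\bibitem{AE} J.-P. Aubin and I. Ekeland, {\it Applied Nonlinear Analysis} (Wiley, 1984), Chapter 6.

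\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, {\it Schr\"odinger Operators} (Springer, 1987), Chapter 3.

\bibitem{Bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. {\bf 6}, 1 (1956).

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, {\it Prediction, Learning, and Games} (Cambridge University Press, 2006).

\end{thebibliography}

\end{document}
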